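# Compatibility, Rigidity, and Misspecification Bounds for Node-Wise Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network for heterogeneous data can be built by fitting a mixed linear regression (MLR) of each variable on all the others. This paper asks which joint distributions make these regressions correct. For finite mixtures we give a complete answer. If three connected nodes follow MLR models, then all three models are ordinary linear regressions, whatever the other nodes do. When all nodes follow MLR models, a heterogeneous edge must therefore be isolated. Softmax weights that are linear in the covariates do not restore heterogeneous slopes. For centered models with bounded conditional densities, rigidity extends to arbitrary mixing distributions, provided that a single node has a discrete noise level. Without this proviso there can be an infinite-dimensional family of solutions.

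We also prove a quantitative version. The $L_1$ misspecification of fitted regressions is bounded below by a quantity of second order in their heterogeneity. The order is sharp and the constant does not depend on the dimension.

*KEYWORDS*: compatible conditional distributions, Gibbs sampler, graphical model, mixture of experts, model misspecification

## 1 INTRODUCTION

Node-wise linear regression is a standard way to estimate a conditional dependence network (Meinshausen and Bühlmann 2006). It is justified by the Gaussian graphical model, under which all the regressions hold at once. To accommodate heterogeneous cells in image cytometry data, Zhang, Ma, Cai and Li (2020, Section 6) replace each regression by a two-component MLR. They select edges by a multiple testing procedure, and draw each edge with a width reflecting the difference between the two components. Their theory concerns one regression at a time. It leaves open what joint distribution plays the role of the Gaussian graphical model.

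Let $X\in\mathbb R^p$ have a positive density $f$. A *component* at node $j$ is a triple $r=(a,\beta,\sigma)$ with $a\in\mathbb R$, $\beta\in\mathbb R^p$, $\beta_j=0$ and $\sigma>0$. We say that node $j$ *follows an MLR* if the conditional density of $X_j$ given $X_{-j}$ is
$$
g_j(x)=\int g_r(x)\,\pi_j(dr),\qquad g_r(x)=\frac1\sigma\,\phi\Big(\frac{x_j-a-\beta^\top x}{\sigma}\Big),\tag{1.1}
$$
for some probability measure $\pi_j$. The MLR is *finite* if $\pi_j$ has finite support. The *network* joins $i$ and $j$ if $\pi_j(\beta_i\ne0)>0$ or $\pi_i(\beta_j\neq0)>0$. We do not assume that $X$ is a Gaussian mixture, or that different nodes share latent labels. We address three questions:

1. For which joint distributions does every node follow a finite MLR, and which edges can then be heterogeneous?
2. Does the answer change with covariate-dependent weights, or with infinitely many components?
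3. If fitted regressions violate these restrictions, how far from the truth must they be?

### 1.1 Related Works

The compatibility of full conditional distributions goes back to Brook (1964) and Besag (1974); see Arnold, Castillo and Sarabia (2001) for a survey. Classifications are known for exponential-family conditionals, including those used in graphical modeling (Yang et al. 2015; Chen, Witten and Shojaie 2015). They rely on log densities that are linear in fixed sufficient statistics, a property that mixtures lack.

A Gaussian mixture yields an MLR for one response when the covariates have the same law in every class (Ingrassia, Minotti and Vittadini 2012). This is a sufficient condition for a single regression. The bivariate laws in our classification also occur in the work of Sarmanov and Bratoeva (1967) on Hermite expansions, where Gaussian margins are assumed. Here they are a conclusion.

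The closest rigidity result is due to Geiger and Heckerman (2002). They consider a random precision matrix of order at least three that has a density. They show that it is Wishart if, for every block partition, the parameters of the conditional law are independent of those of the margin. Order two is exceptional (Geiger and Heckerman 1998). Their hypothesis concerns a latent matrix, whereas ours concerns only the observed vector. Proposition 1 shows that the two problems have different answers. We know of no earlier classification of the laws satisfying (1.1) at every node.

### 1.2 Main Contributions

1. We classify all compatible systems of finite MLRs, with arbitrary intercepts, noise levels and numbers of components. The classification also applies to any connected subset of the nodes.
2. We extend the rigidity of the slopes to mixtures of experts and to nonparametric mixing distributions, and show where it stops.
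3. We prove dimension-free lower bounds of sharp order on misspecification, in terms of the fitted coefficients alone.

### 1.3 Organization and Notation

We write $[p]=\{1,\dots,p\}$, $e_j$ for the $j$th coordinate vector, $\phi$ for the standard normal density, and $f_{-j}$ for the density of $X_{-j}$. A random variable is *discrete* if it lies in a countable set almost surely. A set of nodes is *connected* if the subnetwork it induces is connected.

Section 2 treats finite mixtures, and Section 3 treats arbitrary mixing distributions. Section 4 gives the misspecification bounds. Section 5 returns to the cytometry networks, and Section 6 discusses what remains open. All proofs are in Section 7.

## 2 COMPATIBLE FINITE MIXTURES

### 2.1 The Classification

A *correlation mixture* is a bivariate law of the form
$$
\sum_{t=1}^k w_t\,N\left(\begin{pmatrix}m_1\\ m_2\end{pmatrix},\begin{pmatrix}s_1^2&\rho_ts_1s_2\\ \rho_ts_1s_2&s_2^2\end{pmatrix}\right),\qquad |\rho_t|<1.\tag{2.1}
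$$
Its classes have the same margins, so each coordinate follows an MLR on the other, with weights $w_t$. This turns out to be the only source of heterogeneous edges.

**Theorem 1.** *Let $A\subseteq[p]$ be a connected set of at least two nodes, each following a finite MLR. Then $X_A=BX_{A^c}+\xi$, where $B$ is a fixed matrix and $\xi$ is independent of $X_{A^c}$. Moreover:*

*(i) if $|A|\ge3$, then $\xi$ is Gaussian and $\pi_j$ is a point mass for every $j\in A$;*

*(ii) if $|A|=2$, then $\xi$ is a correlation mixture.*

*Conversely, under any law of this form every node of $A$ follows a finite MLR.*

No model is assumed for the nodes outside $A$. Applying the theorem to each connected component answers the first question.

**Corollary 1.** *Every node follows a finite MLR if and only if $X$ splits into independent blocks, each of which is a Gaussian vector, a correlation mixture, or a finite univariate Gaussian mixture.*

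**Corollary 2.** *Suppose every node follows an MLR with two distinct coefficient vectors, one noise level and no intercept. Then $p$ is even, and $X$ consists of $p/2$ independent centered pairs of the form (2.1), with $k=2$ and $\rho_2=-\rho_1$. If some $X_{-j}$ is also Gaussian, then $p=2$.*

### 2.2 Covariate-Dependent Weights

A natural repair is the mixture of experts (Jacobs et al. 1991),
$$
g_j(x)=\frac{\sum_{r\in\mathcal R_j}e^{\ell_r(x_{-j})}g_r(x)}{\sum_{r\in\mathcal R_j}e^{\ell_r(x_{-j})}},\tag{2.2}
$$
where $\mathcal R_j$ is a finite set of distinct components and the functions $\ell_r$ are affine. The network is again defined by the slopes of the components. Constant $\ell_r$ give the finite MLR.

**Theorem 2.** *Let $A$ be a connected set of at least three nodes, each following (2.2). Then at each $j\in A$, all components have the same noise level and the same coefficients on $X_A$. If $A=[p]$, then $X$ is a finite mixture of Gaussian laws with a common covariance matrix.*

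**Remark 1.** By Bayes' formula, the conditionals of any finite Gaussian mixture are mixtures of regressions with quadratic $\ell_r$. Thus two is the smallest degree of polynomial gates that permits heterogeneous slopes in a connected network with at least three nodes.

## 3 ARBITRARY MIXING DISTRIBUTIONS

We now let $\pi_j$ be nonparametric. As in Zhang et al. (2020), there is no intercept. We assume $\int\sigma^{-1}d\pi_j<\infty$, which says exactly that $g_j$ is bounded.

**Theorem 3.** *Let $p\geq3$. Suppose every node follows an MLR with $a=0$ almost surely and $\int\sigma^{-1}d\pi_j<\infty$, and suppose the network is connected. If $\sigma$ is discrete under $\pi_j$ for at least one $j$, then $X$ is Gaussian and every $\pi_j$ is a point mass.*

There is no condition on the support or moments of the slopes. In particular, a common noise level in one regression removes all heterogeneity from the network.

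Discreteness cannot be dropped. For even $n>p$, consider the multivariate $t$ density
$$f_0(x)\propto(1+\|x\|_2^2)^{-(n+1)/2}.$$
It arises from a Wishart precision matrix and satisfies all the other hypotheses. The Geiger–Heckerman theorem might suggest that $t$ laws are the only exceptions. They are not.

**Proposition 1.** *Let $p\ge3$ be odd. There is an infinite-dimensional linear space of functions $u$ with the following property. For each $u$ and all sufficiently small $|\eta|$, the function $f_0+\eta u$ is a density satisfying every hypothesis of Theorem 3 except discreteness. It has the same $(p-1)$-dimensional margins as $f_0$, so it is not a $t$ density unless $\eta u=0$.*

## 4 LOWER BOUNDS ON MISSPECIFICATION

Exact incompatibility would matter little if the regressions could all be nearly correct. We now drop the assumption that any node follows an MLR, and consider fitted models
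$$
\hat g_j(x)=\sum_{t=1}^k\frac{\omega_j^{(t)}}{\sigma_j}\,\phi\Big(\frac{x_j-x^\top\beta_j^{(t)}}{\sigma_j}\Big),\qquad \beta^{(t)}_{jj}=0.
$$
The misspecification at node $j$ is $\epsilon_j=\int|f-f_{-j}\hat g_j|$. This is the average $L_1$ distance between the true and fitted conditional densities. For a constant $M>1$, we impose two conditions.

- **(A1)** $M^{-1}\le\sigma_j\le M$ and $\|\beta_j^{(t)}\|_2\le M$ for all $j,t$.
- **(A2)** For every matrix $U$ with at most $2k+2$ orthonormal rows, the density of $UX$ is at least $1/M$ on the cube $\{\|y\|_\infty\le1/M\}$.

Condition (A2) holds with $M$ independent of $p$ if a fixed fraction of the population is Gaussian, with mean of bounded norm and covariance eigenvalues bounded away from $0$ and $\infty$.

Let $\mathrm{Var}_j(\beta_{ji}^2)$ be the variance of the numbers $(\beta_{ji}^{(t)})^2$ under the weights $\omega_j^{(t)}$. When $k=2$, write
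$$
\omega_j=\omega_j^{(1)},\qquad \delta_j=\beta_j^{(1)}-\beta_j^{(2)},\qquad b_j=\tfrac12(\beta_j^{(1)}+\beta_j^{(2)}).
$$

**Theorem 4.** *Under (A1) and (A2), there is $c>0$, depending only on $k$ and $M$, such that the following hold.*

*(i) For all $i\neq j$,*
$$\epsilon_i+\epsilon_j\ge c\,\mathrm{Var}_j(\beta_{ji}^2).$$

*(ii) Let $k=2$. Let $i,j,l$ be distinct nodes for which $b_{ij}b_{ji}$, $b_{il}b_{li}$ and $b_{jl}b_{lj}$ are at most $1-1/M$. Then*
$$
\epsilon_i+\epsilon_j+\epsilon_l\ \ge\ c\,\omega_j(1-\omega_j)\Big\{\delta_{ji}^2\big(|b_{ji}|+|b_{jl}|\big)+|\delta_{ji}\delta_{jl}|\Big\}.\tag{4.1}
$$

Part (i) charges for any heterogeneity other than a change of sign. Part (ii) also charges for a change of sign as soon as the edge touches another edge. In a Gaussian model $b_{ij}b_{ji}$ is a squared partial correlation, so the extra condition in (ii) excludes near-collinearity.

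**Remark 2 (sharpness).** Let $X$ be centered Gaussian, with true coefficient vector $\beta^0$ at node $j$ and $\beta^0_i\ne0$. Fit the other nodes correctly. At node $j$, use the true noise level and the vectors $\beta^0\pm te_i$ with equal weights. Taylor's formula gives
$$\big\|\tfrac12\phi(\cdot-a)+\tfrac12\phi(\cdot+a)-\phi\big\|_1\le \tfrac12a^2\|\phi''\|_1,$$
so $\epsilon_j=O(t^2)$. The right sides of (i) and (ii) are positive multiples of $t^2$. Both bounds therefore have the correct order as $t\to0$.

## 5 IMPLICATIONS FOR THE CYTOMETRY NETWORKS

These results do not contradict the single-regression theory of Zhang et al. (2020). They concern its use at every node. By Corollary 2, the model of that paper, which has Gaussian covariates, cannot hold at all nodes when $p\ge3$. Without the Gaussian design assumption, it can hold only if the network is a perfect matching.

Suppose a fitted network has a thick edge that touches another edge. Under the conditions of Theorem 4, one of the three regressions involved is misspecified by at least a third of the right side of (4.1). The bound is deterministic, so it applies to data-dependent fits at any sample size. A model that does allow such patterns is a mixture of Gaussian graphical models (Gao et al. 2016), whose node-wise form has quadratic gates.

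## 6 DISCUSSION

Constant mixing weights make the latent label independent of the covariates. This is a consistent assumption for one response, but it is very restrictive when each variable is both a response and a covariate.

Several problems remain open. We have not classified the laws with continuous noise levels, and Proposition 1 rules out a parametric list. Infinite mixtures with random intercepts and models with non-Gaussian errors are not covered. The constant in Theorem 4 is not explicit. Finally, misspecification does not by itself show that selected edges are false. It shows that error guarantees for such networks need an analysis that allows the regressions to be wrong.

## 7 PROOFS

We use the following formula of Brook (1964). Let $f>0$ be a density on $\mathbb R^q$. Let $G_1,\dots,G_q$ be positive continuous functions such that $f/G_j$ agrees almost everywhere with a function of $x_{-j}$. Changing one coordinate at a time gives, for almost every $(x,y)$,
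$$
\frac{f(x)}{f(y)}=\prod_{j=1}^q\frac{G_j(x_1,\dots,x_j,y_{j+1},\dots,y_q)}{G_j(x_1,\dots,x_{j-1},y_j,\dots,y_q)}.\tag{7.1}
$$
Hence $f$ has a positive continuous version. For this version, (7.1) holds everywhere and $f/G_j$ does not depend on $x_j$.

For a nondegenerate Gaussian law $\theta$, let $n_\theta$ be its density, $\theta_{-j}$ its margin on $x_{-j}$, and $r_j(\theta)$ its regression at node $j$. If $\theta=N(m,K^{-1})$, then $r_j(\theta)=(a,\beta,\sigma)$ is given by
$$
Ke_j=(e_j-\beta)/\sigma^2,\qquad (Km)_j=a/\sigma^2.\tag{7.2}
$$
The *graph* of $\theta$ joins $i\ne j$ when $K_{ij}\ne0$. For a component $r$ at node $j$, let $T_r\theta$ be the Gaussian law with margin $\theta_{-j}$ and regression $r$.

### 7.1 Proofs of Theorems 1 and 2

We begin with two lemmas. The first uses the familiar description of Gaussian Gibbs updates as orthogonal projections (Amit 1991).

**Lemma 1.** *Let $\mathcal S$ be a set of nondegenerate Gaussian laws on $\mathbb R^q$ whose graphs have a connected union. Suppose that, for all $\theta_0,\theta\in\mathcal S$, the orbit of $\theta$ under compositions of the maps $T_{r_j(\theta_0)}$, $j\in[q]$, is finite. If $q=2$, all members of $\mathcal S$ have the same univariate margins. If $q\geq3$, then $\mathcal S$ has only one member.*

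*Proof.* Fix $\theta_0=N(m_0,K^{-1})$ and $\theta=N(m,\Sigma)$ in $\mathcal S$. Put
$$
y=K^{1/2}(m-m_0),\quad H=K^{1/2}\Sigma K^{1/2}-I,\quad u_j=K^{1/2}e_j/\sqrt{K_{jj}},\quad \Pi_j=I-u_ju_j^\top .
$$
The $u_j$ are linearly independent unit vectors. The update $T_{r_j(\theta_0)}$ applies the linear map $I-e_je_j^\top K/K_{jj}$ and adds independent Gaussian noise. Since it fixes $\theta_0$, it acts by
$$(y,H)\mapsto(\Pi_jy,\ \Pi_jH\Pi_j).$$

Let $ij$ be an edge of $\theta_0$, so that $c=u_i^\top u_j$ satisfies $0<|c|<1$. Let $W$ be the span of $u_i$ and $u_j$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. Choose unit vectors $w_i,w_j\in W$ with $w_i\perp u_i$ and $w_j\perp u_j$. They span $W$, and $|w_i^\top w_j|=|c|$. Since $\Pi_j=\Pi+w_jw_j^\top$, and likewise for $i$,
$$
(\Pi_j\Pi_i)^n\Pi_j=\Pi+c^{2n}w_jw_j^\top.
$$
The image of $(y,H)$ under $\Pi+tw_jw_j^\top$ is a polynomial in $t$. It takes finitely many values at the infinitely many points $t=c^{2n}$, so it is constant. This gives $w_j^\top y=0$, $w_j^\top Hw_j=0$ and $\Pi Hw_j=0$. The same holds for $i$. Therefore
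$$
y\perp W,\qquad Hw_j\in\mathbb Ru_j,\qquad Hw_i\in\mathbb Ru_i,\qquad HW\subseteq W.\tag{7.3}
$$

*Case (a): the edge touches another edge of $\theta_0$,* say $jl$. The two corresponding planes are $H$-invariant and meet in $\mathbb Ru_j$, so $Hu_j=\lambda u_j$ for some $\lambda$. Symmetry of $H$ gives $u_j^\top Hw_j=0$, and hence $Hw_j=0$. Then $0=w_i^\top Hw_i=\lambda(1-c^2)$, so $H$ vanishes on $W$.

For $h\in\{i,j\}$, the identities $Hu_h=0$ and $u_h^\top y=0$ say that $\Sigma^{-1}e_h=Ke_h$ and $e_h^\top K(m-m_0)=0$. By (7.2), $r_h(\theta)=r_h(\theta_0)$.

*Case (b): the edge is isolated in $\theta_0$.* Then $K$ is block diagonal and $W$ is the span of $e_i$ and $e_j$. By (7.3), $\Sigma$ has the same block structure, and the means of $\theta$ and $\theta_0$ agree at $i$ and $j$. The vector $K^{1/2}w_j$ lies in $W$ and is orthogonal to $e_j$, so it is a multiple of $e_i$. Thus $w_j^\top Hw_j=0$ gives $\Sigma_{ii}=(K^{-1})_{ii}$. The same holds for $j$.

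If $q=2$, some $\theta_0$ has an edge, and case (b) proves the claim. If $q\ge3$, case (b) cannot occur, because it would separate $\{i,j\}$ from the other nodes in every $\theta\in\mathcal S$. Each node lies on an edge of some $\theta_0$, so by case (a) its regression is the same throughout $\mathcal S$. By (7.2), the regressions determine the law. ∎

The second lemma shows that the joint law must be a Gaussian mixture. Treating exponential sums as Laurent polynomials is an idea of Ritt (1927).

**Lemma 2.** *Let $f>0$ be a density on $\mathbb R^q$ whose nodes all follow (2.2). Then $f=\sum_{\theta\in\mathcal S}\mu(\theta)n_\theta$ for a finite set $\mathcal S$ and positive weights $\mu(\theta)$, and $\mathcal R_j=\{r_j(\theta):\theta\in\mathcal S\}$. For each $\theta\in\mathcal S$ and $r\in\mathcal R_j$, some member of $\mathcal S$ has the same covariance matrix as $T_r\theta$. If the $\ell_r$ are constant, then $T_r\theta\in\mathcal S$, and $r_j(\theta)$ has law $\pi_j$ under $\mu$.*

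*Proof.* Let $G_j$ be the numerator in (2.2). Each of its summands is a positive multiple of $e^\gamma$, where $\gamma$ is a polynomial of degree at most two with $\gamma(0)=0$. Let $\Gamma$ be the additive group generated by all these polynomials, together with those obtained from them by setting some variables to zero. It is finitely generated and torsion-free.

The functions $e^\gamma$, $\gamma\in\Gamma$, are linearly independent, as one sees by comparing growth along a generic line. Their span $\mathbb R[\Gamma]$ is therefore a ring of Laurent polynomials, and so has unique factorization.

Let $\Gamma_j$ consist of the elements of $\Gamma$ that do not involve $x_j$. Formula (7.1) with $y=0$ shows that $f=N/D$ for some coprime $N,D\in\mathbb R[\Gamma]$. Evaluating the same formula at $x_j=0$ shows that $f/G_j=N_j/D_j$ for some nonzero $N_j,D_j\in\mathbb R[\Gamma_j]$. Hence $ND_j=DN_jG_j$, and $D$ divides $D_j$.

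Grade the ring by $\Gamma/\Gamma_j$. This group is finitely generated and torsion-free, so it can be totally ordered. Highest degrees add under multiplication, and so do lowest degrees. Since $D_j$ is homogeneous, its divisor $D$ is homogeneous. This holds for every $j$, so any two exponents of $D$ differ by an element of $\bigcap_j\Gamma_j=\{0\}$. Thus $D$ is a unit and $f\in\mathbb R[\Gamma]$.

The terms of $\log g_r$ that involve $x_j$ determine $r$. The summands of $G_j$ therefore have distinct degrees. Comparing the two sides of $fD_j=N_jG_j$ in one of these degrees shows that $h_j=N_j/D_j$ belongs to $\mathbb R[\Gamma_j]$. We obtain
$$
f=h_jG_j,\tag{7.4}
$$
and no two terms in the expansion of this product have the same exponent.

Let a superscript $+$ denote the sum of the terms with positive coefficients. Then $f^+=h_j^+G_j$, so $f^+/f$ does not depend on any $x_j$. It is a nonzero constant, and linear independence gives $f=f^+$. Each term of $f$ is now a positive integrable function whose logarithm is quadratic. It is therefore a multiple of a nondegenerate Gaussian density.

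By (7.4), each term $\mu(\theta)n_\theta$ is a term of $h_j$ times $e^{\ell_{r'}}g_{r'}$, where $r'=r_j(\theta)$. Replacing $r'$ by any $r\in\mathcal R_j$ gives another term of $f$. Its margin on $x_{-j}$ is proportional to that of $\theta$ times $e^{\ell_r-\ell_{r'}}$. An affine tilt does not change the covariance matrix of a Gaussian law, and a constant factor changes only its weight. The remaining claims follow. ∎

*Proof of Theorem 1.* Condition on $X_{A^c}=z$. For almost every $z$, the conditional law of $X_A$ satisfies the hypothesis of Lemma 2, with components $(a+\beta_{A^c}^\top z,\beta_A,\sigma)$. Distinct components remain distinct for almost every $z$. The resulting set $\mathcal S$ is finite and closed under all the maps $T_r$, so Lemma 1 applies.

If $|A|\ge3$, then $\mathcal S$ is a singleton, so each $\pi_j$ is a point mass. By (7.2), the conditional precision matrix does not depend on $z$, and the conditional mean is affine in $z$. This proves (i).

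If $A=\{i,j\}$, the conditional law has the form (2.1), with parameters that might depend on $z$. At node $j$, the coefficient of $x_i$ is $\rho s_j/s_i$ and the noise variance is $s_j^2(1-\rho^2)$. Hence
$$(s_j/s_i)^4=\mathbb E_{\pi_j}\beta_i^2\big/\mathbb E_{\pi_i}\beta_j^2 .$$
So $s_j/s_i$ does not depend on $z$. It follows in turn that the law of $\rho$ and the values $s_i,s_j$ do not depend on $z$. The means satisfy
$$m_j-m_i\,\mathbb E_{\pi_j}\beta_i=\mathbb E_{\pi_j}(a+\beta_{A^c}^\top z)$$
and the same equation with $i$ and $j$ exchanged. This linear system has determinant $1-(\mathbb E\rho)^2>0$, so the means are affine in $z$. This proves (ii).

For the converse, each coordinate of $\xi$ follows a finite MLR on the others. Substitute $\xi=X_A-BX_{A^c}$. ∎

*Proof of Theorem 2.* Condition on $z$ as above, and take $\mathcal S$ from Lemma 2. The centered versions of its members form a finite set that is closed under its own updates. By Lemma 1, all members of $\mathcal S$ have the same covariance matrix. Both claims follow from this and (7.2). ∎

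*Proof of the corollaries.* The regressions in a connected component $A$ do not involve $x_{A^c}$. By (7.1), neither does the conditional law of $X_A$. The connected components are thus independent. An isolated node is a finite Gaussian mixture, and Theorem 1 describes the other blocks. The converse is immediate, which proves Corollary 1.

In Corollary 2, distinct coefficient vectors exclude isolated nodes and connected components of size at least three. In a pair, equal noise levels force $\rho_2=-\rho_1$, and zero intercepts force zero means. If $p\ge4$, every $X_{-j}$ contains a whole pair, which is not Gaussian. ∎

### 7.2 Proof of Theorem 3

Each $g_j$ is positive and continuous, so by (7.1) we may take $f$ to be continuous. Then $f_{-j}=\int f\,dx_j=f/g_j$ is finite everywhere. Call a probability measure $\mu$ on positive definite matrices a *representation* if $X$ has law $\int N(0,K^{-1})\,\mu(dK)$. We identify $K$ with the law $N(0,K^{-1})$.

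**Step 1: representations exist.** A sweep of the Gibbs sampler with conditionals $g_1,\dots,g_p$ has an everywhere positive transition density and preserves $f$. Such a chain converges to $f$ in total variation from every starting point (Tierney 1994, Theorem 1 and Corollary 1).

Started at $0$, its law after each sweep is a mixture of centered Gaussian laws. The mixing laws of the covariance matrices are tight, since $\mathbb P\{\|\xi\|_2^2\ge\lambda_{\max}(\Sigma)\}>0.3$ for $\xi\sim N(0,\Sigma)$. A weak limit point expresses $f$ as a mixture of centered Gaussian laws, possibly degenerate. One more sweep makes them nondegenerate. This gives a representation $\mu$.

Let $\mu_j$ be the law of $T_r\theta$, where $\theta\sim\mu$ and $r\sim\pi_j$ are independent. It is also a representation. Put
$$\tau_{ij}=K_{ii}-K_{ij}^2/K_{jj},$$
which is an entry of the precision matrix of the margin on $x_{-j}$. Under $\mu_j$, row $j$ of $K$ is independent of $\tau_{ij}$.

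**Step 2: quantities determined by $f$.** For any representation $\mu$,
$$
f(x)=(2\pi)^{-p/2}\int|K|^{1/2}e^{-x^\top Kx/2}\,\mu(dK)\tag{7.5}
$$
almost everywhere. Choose a ray from $0$ on which this holds almost everywhere. Monotone convergence along the ray gives $\int|K|^{1/2}d\mu<\infty$. Both sides are then continuous, so (7.5) holds everywhere. Integrating over $x_i$ gives
$$
f_{-i}(te_j)=(2\pi)^{-(p-1)/2}\int|K|^{1/2}K_{ii}^{-1/2}e^{-t^2\tau_{ji}/2}\,\mu(dK).
$$
By uniqueness of Laplace transforms, $f$ determines a positively weighted version of the law of $K_{jj}$, and likewise for $\tau_{ji}$. So if one of these variables is discrete under one representation, it is discrete under all of them.

**Step 3: edges appear in both regressions.** Suppose $\pi_j(\beta_i\ne0)=0$. Then $g_j$ does not involve $x_i$, and so $g_i=f_{-j}/\int f_{-j}\,dx_i$ does not involve $x_j$. Thus
$$g_i(te_j)=\int\sigma^{-1}\phi(t\beta_j/\sigma)\,d\pi_i$$
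is constant in $t$, which forces $\pi_i(\beta_j\ne0)=0$. Consequently $\mu_j(K_{ij}\ne0)>0$ for every edge $ij$.

**Step 4: discreteness spreads.** We use a consequence of Fubini's theorem. Suppose $U$ and $V$ are independent, $h(U,V)$ is discrete, and $h(\cdot,V)$ is injective with positive probability. Then $U$ is discrete.

Suppose $K_{jj}$ is discrete, as it is for at least one $j$ by hypothesis. Under $\mu_i$, the decomposition $K_{jj}=\tau_{ji}+K_{ij}^2/K_{ii}$ has independent summands. Hence $\tau_{ji}$ is discrete for every $i\ne j$. If $i$ is a neighbor of $j$, consider under $\mu_j$ the identity
$$
\frac1{\tau_{ji}}=\frac1{K_{jj}}+\Big(\frac{K_{ij}}{K_{jj}}\Big)^2\frac1{\tau_{ij}}.
$$
By Step 3, it shows that $\tau_{ij}$ is discrete. Then $K_{ii}=K_{jj}\tau_{ij}/\tau_{ji}$ is discrete too.

By connectedness, all the $K_{jj}$ and $\tau_{ji}$ are discrete. Since $K_{ij}^2=K_{ii}(K_{jj}-\tau_{ji})$, every representation is discrete. Choose $x$ so that $K\mapsto x^\top Kx$ is injective on the countably many atoms of $\mu,\mu_1,\dots,\mu_p$. Applying (7.5) along the ray through $x$ gives $\mu_j=\mu$ for all $j$. Writing $\mu_{-j}$ for the law of $\theta_{-j}$, we obtain
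$$
\mu(\theta)=\mu_{-j}(\theta_{-j})\,\pi_j(r_j(\theta))\qquad\text{for all }\theta\text{ and }j.\tag{7.6}
$$

**Step 5: orbits are finite.** Fix an atom $\theta_0$ of $\mu$, and put $r_j^0=r_j(\theta_0)$ and $T_j=T_{r_j^0}$. Let $D(\theta)=\mathrm{KL}(\theta_0\,\|\,\theta)$. The chain rule for relative entropy gives
$$
D(\theta)-D(T_j\theta)=J_j(r_j(\theta)),\qquad J_j(r)=\mathbb E_{\theta_0}\log(g_{r_j^0}/g_r),
$$
and $J_j(r)>0$ for $r\ne r_j^0$. Only finitely many $r$ satisfy $\pi_j(r)>\pi_j(r_j^0)$. So there is $L>0$ such that
$$\pi_j(r)e^{-LJ_j(r)}\le\pi_j(r_j^0)\qquad\text{for all }j\text{ and }r.$$
By (7.6), no map $T_j$ decreases $\mu(\theta)e^{-LD(\theta)}$. Every point in the orbit of an atom $\theta$ therefore has mass at least $\mu(\theta)e^{-LD(\theta)}>0$. Hence the orbit is finite.

By (7.6), the union of the graphs of the atoms is the network. Lemma 1 shows that $\mu$ is a point mass, and then so is every $\pi_j$. ∎

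### 7.3 Proof of Proposition 1

Suppose a conditional density at node $j$ has the form $\int\phi(v^\top x)m(v)\,dv$, with $m\ge0$ integrable on $\mathbb R^p$. Then it is an MLR without intercept. Indeed, take $\pi_j$ to be the image of $m(v)\,dv/|v_j|$ under
$$v\mapsto(\beta,\sigma)=(e_j-v/v_j,\ 1/|v_j|).$$
Integration over $x_j$ shows that $\pi_j$ has mass one. Also $\int\sigma^{-1}d\pi_j=\int m<\infty$, and $j$ is joined to every other node.

We have $f_{0,-j}\propto(1+\|x_{-j}\|_2^2)^{-n/2}$. A Gaussian moment calculation gives
$$
\int v_j^n\,e^{-v^\top(I+xx^\top)v/2}\,dv\ \propto\ \frac{(1+\|x_{-j}\|_2^2)^{n/2}}{(1+\|x\|_2^2)^{(n+1)/2}} .
$$
So $f_0/f_{0,-j}$ has the required form, with $m_0(v)\propto v_j^ne^{-\|v\|_2^2/2}$.

For $\chi\in C_c^\infty(1,2)$, put
$$
u(x)=(\partial_1\cdots\partial_p)^n\int e^{-s\|x\|_2^2/2}\chi(s)\,ds.
$$
Uniqueness of Fourier and Laplace transforms shows that $\chi\mapsto u$ is injective. The function $u$ decays rapidly and integrates to zero in each coordinate. For small $|\eta|$, $f_0+\eta u$ is therefore a positive density with the margins of $f_0$.

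Since $1/f_{0,-j}$ is an even polynomial not involving $x_j$, the Fourier transform of $u/f_{0,-j}$ is a finite sum of terms
$$
\zeta_j^n\,\zeta^\alpha\int e^{-t\|\zeta\|_2^2/2}\chi_\alpha(t)\,dt,\qquad |\alpha|\text{ even},\quad \chi_\alpha\in C_c^\infty(1/2,1).
$$
Invert it in the coordinates $\zeta=\rho\vartheta$, with $\rho\in\mathbb R$ and $\vartheta$ on the unit sphere. Because $p$ is odd, each term contains an even power $\rho^{p-1+n+|\alpha|}$. Remove this power by repeated integration by parts in $t$, using $\rho^2e^{-t\rho^2/2}=-2\partial_te^{-t\rho^2/2}$. The remaining integral over $\rho$ equals $2\pi t^{-1/2}\phi(\vartheta^\top x/\sqrt t)$.

Substituting $v=\vartheta/\sqrt t$ gives
$$
\frac{u(x)}{f_{0,-j}(x_{-j})}=\int\phi(v^\top x)m_1(v)\,dv,\qquad |m_1(v)|\le Cv_j^n\,1\{1\le\|v\|_2\le\sqrt2\}.
$$
Hence $m_0+\eta m_1\ge0$ for small $|\eta|$, at each of the $p$ nodes. ∎

### 7.4 Proof of Theorem 4

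We first turn misspecification into bounds on Taylor coefficients. The use of ideals of analytic functions to compare distances is familiar from singular learning theory (Watanabe 2009).

We need Cartan's closure theorem (Hörmander 1990, Section 6.3). It states that if holomorphic functions converge locally uniformly near $\lambda_0$, and their germs lie in an ideal of the ring of holomorphic germs at $\lambda_0$, then the germ of the limit lies in that ideal.

**Lemma 3.** *Assume (A1) and (A2), and let $x^\alpha$ be a monomial divisible by $x_ix_j$, where $i\ne j$. Its coefficients in the Taylor series of $\log\hat g_i$ and $\log\hat g_j$ at $0$ differ by at most $C(\epsilon_i+\epsilon_j)$. The constant $C$ depends only on $k$, $M$ and $|\alpha|$.*

*Proof.* Restrict the $2k$ coefficient vectors at nodes $i$ and $j$ to the coordinates outside $\{i,j\}$. Let $w$ be the coordinates of the projection of $x$ onto their span, in an orthonormal basis. Both fitted densities are functions of $y=(x_i,x_j,w)$, which has dimension at most $2k+2$.

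Let $F$ be the density of the corresponding projection of $X$, and let $F_{-j}$ be its margin without $x_j$. Projection does not increase $L_1$ distance, so $\int|F-F_{-j}\hat g_j|\le\epsilon_j$.

On the cube $Q$ of (A2), we have $F\ge1/M$ and $C^{-1}\le\hat g_j\le M$. Replacing $F_{-j}$ by $\tilde F_j=\max(F_{-j},M^{-2})$ does not increase $|F-F_{-j}\hat g_j|$ on $Q$. Both $F$ and $\tilde F_j\hat g_j$ are bounded below there, so
$$
\int_Q|\log F-\log\tilde F_j-\log\hat g_j|\le C\epsilon_j.
$$
The same holds for $i$.

Let $\lambda$ collect the parameters of the two fitted models in the coordinates $y$. It ranges over a compact set $\Lambda$. The function
$$H(\lambda,y)=\partial_i\partial_j\log(\hat g_j/\hat g_i)$$
is real analytic near $\Lambda\times Q$. For a smooth function $\chi$ supported in the interior of $Q$, put $H_\chi(\lambda)=\int H(\lambda,y)\chi(y)\,dy$. Both $\log\tilde F_i$ and $\log\tilde F_j$ integrate to zero against $\partial_i\partial_j\chi$, since each omits one of the two variables. At the fitted value of $\lambda$, integration by parts therefore gives
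$$
|H_\chi(\lambda)|\le C\|\partial_i\partial_j\chi\|_\infty(\epsilon_i+\epsilon_j).\tag{7.7}
$$

Fix $\lambda_0\in\Lambda$ and a multi-index $\nu$. All the functions $H_\chi$ extend holomorphically to one complex neighborhood of $\lambda_0$. On that neighborhood, $\partial_y^\nu H(\cdot,0)$ is a locally uniform limit of such functions, obtained from derivatives of mollifiers. By the closure theorem, its germ at $\lambda_0$ is a finite combination of functions $H_\chi$ with holomorphic coefficients.

Cover $\Lambda$ by finitely many neighborhoods on which such combinations are valid with bounded coefficients. This yields test functions $\chi_1,\dots,\chi_N$ with
$$|\partial_y^\nu H(\lambda,0)|\le C\sum_{n=1}^N|H_{\chi_n}(\lambda)|\qquad\text{for all }\lambda\in\Lambda.$$
The test functions and the constant depend only on $k$, $M$, $\nu$ and the dimension of $y$. Now apply (7.7). Finally, for $l\notin\{i,j\}$, differentiation in $x_l$ is differentiation in $w$ along a vector of norm at most one. So the bounds transfer from $y$ to $x$. ∎

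*Proof of (i).* Let $\beta$ take the value $\beta_{ji}^{(t)}$ with probability $\omega_j^{(t)}$. On the $(x_i,x_j)$ plane,
$$
\log\hat g_j=\text{const}-\frac{x_j^2}{2\sigma_j^2}+\log\mathbb E\exp\Big(\beta\,\frac{x_ix_j}{\sigma_j^2}-\beta^2\frac{x_i^2}{2\sigma_j^2}\Big).
$$
The coefficients of $x_i^3x_j$ and $x_i^4x_j^2$ are $-\kappa_1/(2\sigma_j^4)$ and $-\kappa_2/(4\sigma_j^6)$, where
$$
\kappa_1=\mathrm{Cov}(\beta,\beta^2),\qquad\kappa_2=\mathrm{Var}(\beta^2)-2\kappa_1\mathbb E\beta
$$
are joint cumulants. In the corresponding expansion of $\log\hat g_i$, every mixed monomial has degree in $x_i$ at most its degree in $x_j$. So neither of these two monomials occurs there. Lemma 3 gives $|\kappa_1|+|\kappa_2|\le C(\epsilon_i+\epsilon_j)$, and (i) follows from $|\mathbb E\beta|\le M$.

*Proof of (ii).* Put $\epsilon=\epsilon_i+\epsilon_j+\epsilon_l$ and $d_j=\sqrt{\omega_j(1-\omega_j)}\,\delta_j/\sigma_j^2$. The quartic part of $\log\hat g_j$ is half the variance of $(x_j-x^\top\beta_j^{(t)})^2/(2\sigma_j^2)$ over the two components. It equals
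$$
\tfrac12(d_j^\top x)^2(x_j-b_j^\top x)^2.
$$
Write $P_j=d_{ji}d_{jl}$, $P_i=d_{ij}d_{il}$ and $P_l=d_{li}d_{lj}$. Apply Lemma 3 at nodes $i,j$ to the monomials $x_i^3x_j$, $x_i^2x_j^2$ and $x_ix_j^2x_l$. For every ordering $(i,j,l)$ of the three nodes, this gives
$$
d_{ji}^2b_{ji}=O(\epsilon),\qquad d_{ji}^2-d_{ij}^2=O(\epsilon),\tag{7.8}
$$
$$
P_j+2b_{ij}P_i+d_{ij}^2b_{il}=O(\epsilon).\tag{7.9}
$$
The implied constants depend only on $M$.

We claim that $P_i$, $P_j$ and $P_l$ are all $O(\epsilon)$. Let $h_{ij}=\max(d_{ij}^2,d_{ji}^2)$, and label the nodes so that $h_{il}$ is the smallest of the three such numbers. Then $|P_i|\le h_{ij}$ and $|P_l|\le h_{lj}$. By (7.8), both $b_{ij}P_i$ and $b_{lj}P_l$ are $O(\epsilon)$. Using (7.9) for the orderings $(i,j,l)$ and $(l,j,i)$, we get
$$
d_{ji}^2b_{il}=-P_j+O(\epsilon),\qquad d_{jl}^2b_{li}=-P_j+O(\epsilon).
$$
Multiplying these relations yields
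$$(1-b_{il}b_{li})P_j^2\le C\epsilon|P_j|+C\epsilon^2 .$$
Since $1-b_{il}b_{li}\ge1/M$, we have $P_j=O(\epsilon)$.

One of $d_{ji}^2$ and $d_{jl}^2$ is at most $|P_j|$. After exchanging $i$ and $l$ if necessary, $h_{jl}=O(\epsilon)$. Then $h_{il}=O(\epsilon)$ and $P_l=O(\epsilon)$. Relation (7.9) for the ordering $(l,i,j)$ gives $P_i=O(\epsilon)$, which proves the claim.

The claim does not depend on the labeling. With (7.9), it gives $d_{ji}^2b_{jl}=O(\epsilon)$ for every ordering. Combining this with (7.8), we obtain
$$d_{ji}^2\big(|b_{ji}|+|b_{jl}|\big)+|d_{ji}d_{jl}|\le C\epsilon .$$
This implies (4.1), because $\sigma_j\le M$. ∎
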